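\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\flin}{f_{\mathrm{lin}}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Critical-Depth Escape Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A deep network whose first $r$ layers start at a small scale $\varepsilon$ can stall for a long time before it begins to learn. For smooth activations, Rawal and DeWeese showed that this delay has order $\Gamma^{-1}$, $\Gamma^{-1}\log(1/\varepsilon)$ or $\Gamma^{-1}\varepsilon^{-(r-2)}$ according as $r=1$, $r=2$ or $r\geq3$, where $\Gamma=\|\E[yx]\|$. Their proof passes estimates from layer to layer through an approximate balance law. We give a short, self-contained proof of their full theorem that uses no balance law. By Cauchy--Schwarz, the $r$-th root of the network's linear overlap with the target has gradient bounded away from zero near initialization. This one scalar therefore bounds the distance traveled by all the weights together, and every conclusion of the theorem follows. Our constants are independent of width, input dimension and signal strength.
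\end{abstract}

\section{Introduction}

Training from small weights often starts with a plateau. The gradient at each layer contains the product of the other layers, so several small layers hold one another back. For deep linear networks, \citet{Saxe2014} exhibited this effect in exact solutions, and \citet{Jacot2021} found escape times that are logarithmic in the initialization scale at depth two and polynomial at greater depth. A standard tool in this setting is the conservation of the imbalance between adjacent layers \citep{Arora2018,Du2018}. For homogeneous nonlinear networks, \citet{Kumar2025} and \citet{Bantzis2026} study the departure from the origin by separating the direction of the weights from their norm.

\citet{RD2026} treat smooth activations that need not be homogeneous, with the first $r$ of the $L$ layers at scale $\varepsilon$ and the others at scale one. Their main result (Theorem~4.2 there) gives the escape time as
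\begin{equation*}
	\tau=\begin{cases}
		\Theta\left(\Gamma^{-1}\right), & r=1,\\
		\Theta\left(\Gamma^{-1}\log(1/\varepsilon)\right), & r=2,\\
		\Theta\left(\Gamma^{-1}\varepsilon^{-(r-2)}\right), & r\geq3,
	\end{cases}
	\qquad \Gamma\doteq\|\E[yx]\|,
\end{equation*}
and describes the layer gains along the way. Their proof, the only one we know of, couples the overlap with the target to the gain of the first layer. It then carries that gain through the remaining small layers using approximately conserved matrix imbalances. This raises a natural question: \emph{Does the escape law need balance at all?}

We show that it does not. Let $\Lambda$ be the normalized overlap of the linearized network with the target, and let $\mu=\Lambda^{1/r}$. Near initialization $\|\nabla\mu\|$ is bounded below, however unbalanced the layers are. As long as the flow points roughly along $\nabla\Lambda$, the weights therefore move by at most a constant times the increase in $\mu$. The small layers thus have norm $O(\mu)$, which is exactly what keeps the flow pointing roughly along $\nabla\Lambda$. The result is $\dot\mu\asymp\Gamma\mu^{r-1}$, and one integration gives both bounds on $\tau$.

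Both ingredients have precedents. Bounding the length of a trajectory through a gradient inequality is the method of \citet{Lojasiewicz1984}; see also \citet{Kurdyka1998} and, for curves that follow the gradient only up to an angle, \citet{Absil2005}. Our gradient inequality comes from multiplying the layer gradients and regrouping the factors. \citet{Mulayoff2020} used this device to bound the sharpness of minima of linear networks, and \citet{Elhishi2026} use it to study Kurdyka--\L{}ojasiewicz exponents of deep matrix factorization. The resulting bound on the weights is also close in spirit to the monotonicity of the normalized margin in \citet{Lyu2020}. Our contribution is to apply the regrouping to the small layers alone and to show that it can replace the balance analysis of the nonlinear flow. We use none of these papers as a black box.

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:gradient} proves the gradient inequality. Section~\ref{sec:escape} states the escape law, checks that our statement contains the original one, and proves it. Section~\ref{sec:discussion} compares the two proofs.

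\section{Setup}\label{sec:setup}

The network has input $x\in\R^d$, weights $W=(W_1,\ldots,W_L)$, arbitrary hidden widths and a scalar output:
\begin{equation*}
	z_1=W_1x,\qquad z_{\ell+1}=W_{\ell+1}\sigma(z_\ell),\qquad f(x;W)=z_L .
\end{equation*}
We write $\|\cdot\|$ for the Euclidean norm, both on vectors and on weight space, so that $\|W\|^2=\sum_\ell\|W_\ell\|_F^2$. The symbol $\nabla$ denotes the gradient in $W$. For a random vector $Z$, we set $\|Z\|_{L^p}\doteq(\E\|Z\|^p)^{1/p}$. An empty product is the identity and an empty maximum is zero.

The activation $\sigma\in C^1(\R)$ acts entrywise, with $\sigma(0)=0$ and $\alpha\doteq\sigma'(0)>0$. We require that, for some $q\geq2$ and $C_\sigma>0$,
\begin{equation}\label{eq:activation}
	|\sigma'(z)|\leq C_\sigma,\qquad |\sigma'(z)-\alpha|\leq C_\sigma|z|^{q-1}\qquad(z\in\R).
\end{equation}
In \citet{RD2026}, $\sigma'$ is bounded and $\sigma$ is $C^{q+1}$ near zero with $\sigma(z)=\alpha z+O(z^q)$. This gives \eqref{eq:activation}, by Taylor's theorem near zero and by boundedness elsewhere. Of the data we need only the following.

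\begin{assumption}\label{ass:data}
	The law of $(x,y)$ has these properties:
	\begin{enumerate}[label=\alph*.]
		\item $\Sigma\doteq\E[xx^\top]$ satisfies $\|\Sigma\|_{\op}=1$;
		\item $\|x\|_{L^{2q}}\leq\kappa\sqrt{\tr\Sigma}$;
		\item $y\in L^2$ and $\Gamma=\|\E[yx]\|>0$.
	\end{enumerate}
\end{assumption}

Part a gives $\tr\Sigma\geq1$ and $\|v^\top x\|_{L^2}\leq\|v\|$ for every $v\in\R^d$. Hence, by Cauchy--Schwarz,
\begin{equation}\label{eq:bessel}
	\|\E[gx]\|\leq\|g\|_{L^2}\qquad\text{for every scalar }g\in L^2 .
\end{equation}

Training follows the gradient flow
\begin{equation*}
	\dot W=-\nabla\mathcal L(W),\qquad \mathcal L(W)\doteq\tfrac12\E\left[(f(x;W)-y)^2\right].
\end{equation*}
On bounded sets of weights, $|f|$ and $\|\nabla f\|$ are at most a multiple of $\|x\|$. Dominated convergence then shows that $\nabla\mathcal L=\E[(f-y)\nabla f]$ and that this is continuous in $W$. So $C^1$ solutions exist, and they extend to all $t\geq0$ because $\int_0^t\|\dot W\|^2ds\leq\mathcal L(W(0))$. Our results hold for every solution.

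\section{Gradient Inequality}\label{sec:gradient}

Replacing $\sigma$ by its tangent at zero gives the linearized network $\flin(x;W)\doteq\alpha^{L-1}W_L\cdots W_1x$. Let $\hat a\doteq\E[yx]/\Gamma$, and define the forward and backward vectors
\begin{equation*}
	A_\ell\doteq W_\ell\cdots W_1\hat a,\qquad B_\ell\doteq(W_L\cdots W_{\ell+1})^\top,
\end{equation*}
so that $A_0=\hat a$ and $B_L=1$. The \emph{overlap} is
\begin{equation}\label{eq:overlap}
	\Lambda(W)\doteq\Gamma^{-1}\E[y\flin]=\flin(\hat a;W)=\alpha^{L-1}\langle B_\ell,A_\ell\rangle,\qquad 0\leq\ell\leq L .
\end{equation}
The next inequality takes the place of the balance law. It holds at every point of weight space and does not involve the flow.

\begin{proposition}\label{prop:gradient}
	For every $W$ and every $1\leq r\leq L$,
	\begin{equation*}
		\|\nabla\Lambda\|^r\geq\alpha^{L-1}\|B_r\|\,|\Lambda|^{r-1}.
	\end{equation*}
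\end{proposition}
\begin{proof}
	We have $\nabla_{W_\ell}\Lambda=\alpha^{L-1}B_\ell A_{\ell-1}^\top$ and $\|A_0\|=1$, so
	\begin{equation*}
		\|\nabla\Lambda\|^r\geq\prod_{\ell=1}^r\left(\alpha^{L-1}\|B_\ell\|\,\|A_{\ell-1}\|\right)=\alpha^{L-1}\|B_r\|\prod_{\ell=1}^{r-1}\left(\alpha^{L-1}\|B_\ell\|\,\|A_\ell\|\right).
	\end{equation*}
	By \eqref{eq:overlap} and Cauchy--Schwarz, each factor of the last product is at least $|\Lambda|$.
\end{proof}

\section{Escape Time}\label{sec:escape}

\subsection{Gains and Initialization}

Fix the critical depth $1\leq r\leq L$. Following \citet{RD2026}, we define the layer gains and two summaries of them,
\begin{equation*}
	\rho_\ell\doteq\frac{\|A_\ell\|}{\|A_{\ell-1}\|},\qquad X\doteq\|A_r\|^{1/r}=(\rho_1\cdots\rho_r)^{1/r},\qquad Y\doteq\rho_1^2,
\end{equation*}
along with the sizes of the small layers and of the pre-activations,
\begin{equation*}
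	M\doteq\max_{\ell\leq r}\|W_\ell\|_{\op},\qquad \zeta\doteq\max_{j<L}\bigl\|\,\|z_j\|_\infty\bigr\|_{L^{2q}} .
\end{equation*}
The quantities $X$, $M$ and $\zeta$ are continuous in $W$. Wherever $\Lambda>0$, all gains are defined and positive, and we set
\begin{equation*}
	\mu\doteq\Lambda^{1/r}.
\end{equation*}

\begin{assumption}\label{ass:init}
	For some $C_0,c_\lambda>0$ that do not depend on $\varepsilon$, the initial weights satisfy:
	\begin{enumerate}[label=\alph*.]
		\item $\|W_\ell(0)\|_{\op}\leq C_0\varepsilon$ for $\ell\leq r$;
		\item $\|W_\ell(0)\|_{\op}\leq C_0$ for $\ell>r$;
		\item $\Lambda(0)\geq c_\lambda\varepsilon^r$.
	\end{enumerate}
\end{assumption}

From now on, a \emph{constant} is a positive number depending only on $L,r,\alpha,q,C_\sigma,\kappa,C_0$ and $c_\lambda$. We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

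\subsection{Escape Law}

Given a radius $m_0>0$ and a threshold $\vartheta>0$, the exit time from the small-signal region and the escape time are
\begin{equation*}
	\tau_{m_0}\doteq\inf\{t\geq0:\max(M,\zeta)\geq m_0\},\qquad \tau\doteq\inf\{t\geq0:X\geq\vartheta\}.
\end{equation*}
The error made by linearizing inside this region will be measured by
\begin{equation*}
	\eta\doteq\frac{\omega\|y\|_{L^2}+m_0^r}{\Gamma},\qquad\text{where }\omega\doteq m_0^{q-1}\sqrt{\tr\Sigma}.
\end{equation*}
Since $\Gamma\leq\|y\|_{L^2}$ by \eqref{eq:bessel}, we have $m_0^{q-1}\leq\omega\leq\eta$.

\begin{theorem}[Escape law of Rawal and DeWeese]\label{thm:escape}
	Let Assumptions~\ref{ass:data} and~\ref{ass:init} hold. There are constants $c_0<1$ and $c$ such that, if
	\begin{equation}\label{eq:admissible}
		\eta\leq c_0,\qquad \vartheta\sqrt{\tr\Sigma}\leq c_0m_0,\qquad 0<\varepsilon\leq c_0\vartheta,
	\end{equation}
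	then $\tau<\tau_{m_0}<\infty$. Throughout $[0,\tau_{m_0}]$, the gains satisfy
	\begin{equation}\label{eq:gains}
		\rho_\ell\asymp X\asymp\rho_1\quad(\ell\leq r),\qquad \rho_\ell\asymp1\quad(\ell>r),
	\end{equation}
	and the overlap satisfies
	\begin{equation}\label{eq:growth}
		\Lambda(t)^2\geq\Lambda(0)^2+c\left(Y(t)^r-Y(0)^r\right).
	\end{equation}
	The escape time obeys
	\begin{equation}\label{eq:time}
		\tau\asymp\frac1\Gamma\begin{cases}
			\vartheta, & r=1,\\
			\log(\vartheta/\varepsilon), & r=2,\\
			\varepsilon^{-(r-2)}, & r\geq3.
		\end{cases}
	\end{equation}
\end{theorem}

Let us check that this contains Theorem~4.2 of \citet{RD2026}. That paper works with
\begin{equation*}
	w_\star=\Sigma^{-1}\E[yx],\qquad s_\star=\|w_\star^\top x\|_{L^2}\leq\|y\|_{L^2},\qquad u=\Gamma/s_\star\leq1 .
\end{equation*}
Its forward vectors are $u$ times ours, so its gains equal ours and its overlap is $\lambda=u\Lambda$. Its Assumptions~2.1 and~4.1 include ours, since its teacher is a Lipschitz function of $x$ with $w_\star\neq0$. It calls $(m_0,\vartheta)$ admissible when $\vartheta\sqrt{\tr\Sigma}/m_0$ and $\operatorname{err}_0=m_0^{q-1}\nu_0^2+m_0^r/\Gamma$ are sufficiently small, where $\nu_0$ is a parameter of the initialization with $\nu_0\geq\sqrt{\tr\Sigma}/u\geq1$. Hence
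\begin{equation*}
	\eta\leq\frac{\|y\|_{L^2}}{s_\star}\operatorname{err}_0\leq\left(1+\frac{\|y-w_\star^\top x\|_{L^{2q}}}{s_\star}\right)\operatorname{err}_0 .
\end{equation*}
The last ratio is one of the fixed parameters absorbed into the constants of that paper. Admissibility therefore gives \eqref{eq:admissible} for all small $\varepsilon$.

As for the conclusions, \eqref{eq:gains} includes the readout statement $\rho_L(\tau)\asymp1$ for $r<L$. Multiplying \eqref{eq:growth} by $u^2$ gives the original inequality for $\lambda$. Letting $\varepsilon\to0$ in \eqref{eq:time} with $\vartheta$ fixed gives the three rates. Because our constants are uniform and the target is general, we also obtain Corollaries~4.3 and~4.4 of that paper, which concern families of problems, general targets and finite samples.

\subsection{Proof of Theorem~\ref{thm:escape}}

We assume \eqref{eq:admissible} with $c_0<1$, so that $\varepsilon\leq1$ and $\omega\leq\eta\leq1$. We will decrease $c_0$ finitely many times, and no other constant depends on it. The first lemma collects estimates on a fixed ball around the initial weights, with no reference to the dynamics.

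\begin{lemma}\label{lem:static}
	There is a constant $\delta\leq1$ such that every $W$ with $\|W-W(0)\|\leq\delta$ and $\Lambda(W)>0$ satisfies
	\begin{equation}\label{eq:static}
		\mu\lesssim M,\qquad \zeta\lesssim M\sqrt{\tr\Sigma},\qquad \mu^{r-1}\lesssim\|\nabla\Lambda\|\lesssim M^{r-1}.
	\end{equation}
	If in addition $\max(M,\zeta)\leq m_0$, then
	\begin{equation}\label{eq:linearization}
		\|\nabla\mathcal L+\Gamma\nabla\Lambda\|\lesssim\eta\Gamma M^{r-1}.
	\end{equation}
\end{lemma}
\begin{proof}
	For any $\delta\leq1$, every layer has operator norm at most $C_0+1$ on the ball. The product of all $L$ operator norms is therefore $\lesssim M^r$, and the product of any $L-1$ of them is $\lesssim M^{r-1}$. The first bound gives $\Lambda\lesssim M^r$ and $\|\flin\|_{L^2}\lesssim M^r$. The second shows that the linear map $J:x\mapsto\nabla\flin(x;W)$ has $\|J\|_{\op}\lesssim M^{r-1}$, which bounds $\nabla\Lambda=J\hat a$ from above. Since $|\sigma(z)|\leq C_\sigma|z|$ and $\|W_1\|_{\op}\leq M$, we also have $\|z_j\|\lesssim M\|x\|$, and Assumption~\ref{ass:data}b bounds $\zeta$.

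	For the lower bound on $\|\nabla\Lambda\|$, Assumption~\ref{ass:init} and \eqref{eq:overlap} give
	\begin{equation*}
		c_\lambda\varepsilon^r\leq\Lambda(0)\leq\alpha^{L-1}\|B_r(0)\|(C_0\varepsilon)^r,
	\end{equation*}
	so $\|B_r(0)\|\gtrsim1$. Changing one factor at a time gives $\|B_r-B_r(0)\|\lesssim\|W-W(0)\|$. We fix $\delta$ small enough that $\|B_r\|\gtrsim1$ on the ball, and Proposition~\ref{prop:gradient} completes \eqref{eq:static}.

	To prove \eqref{eq:linearization}, let $D_j\doteq\operatorname{diag}(\sigma'(z_j))$ and $S_j\doteq\operatorname{diag}(\sigma(z_j)/z_j)$, where the quotient is entrywise and equals $\alpha$ at zero. By \eqref{eq:activation} and the mean value theorem, both matrices have operator norm at most $C_\sigma$ and lie within $C_\sigma\|z_j\|_\infty^{q-1}$ of $\alpha I$. We have exactly
	\begin{align*}
		f&=W_LS_{L-1}W_{L-1}\cdots S_1W_1x,\\
		\nabla_{W_\ell}f&=\left(W_LD_{L-1}\cdots W_{\ell+1}D_\ell\right)^\top\left(S_{\ell-1}W_{\ell-1}\cdots S_1W_1x\right)^\top .
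	\end{align*}
	Replacing the $L-1$ diagonal factors by $\alpha I$ turns these into $\flin$ and $\nabla_{W_\ell}\flin$. Making the replacements one at a time gives
	\begin{equation*}
		|f-\flin|\lesssim M^rZ,\qquad \|\nabla f-Jx\|\lesssim M^{r-1}Z,\qquad Z\doteq\|x\|\sum_{j<L}\|z_j\|_\infty^{q-1}.
	\end{equation*}
	H\"older's inequality with $\frac1{2q}+\frac{q-1}{2q}=\frac12$ gives $\|Z\|_{L^2}\lesssim\|x\|_{L^{2q}}\zeta^{q-1}\lesssim\omega$. In particular, $\|f\|_{L^2}\lesssim(1+\omega)M^r\lesssim m_0^r$. Finally, $J\,\E[yx]=\Gamma\nabla\Lambda$, so
	\begin{equation*}
		\nabla\mathcal L+\Gamma\nabla\Lambda=\E\left[(f-y)(\nabla f-Jx)\right]+J\,\E[fx].
	\end{equation*}
	By Cauchy--Schwarz and \eqref{eq:bessel}, the norm of the right side is
	\begin{equation*}
		\lesssim M^{r-1}\left(\omega\|f-y\|_{L^2}+\|f\|_{L^2}\right)\lesssim M^{r-1}\left(\omega\|y\|_{L^2}+m_0^r\right)=\eta\Gamma M^{r-1}.\qedhere
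	\end{equation*}
\end{proof}

The error in \eqref{eq:linearization} is small relative to $\Gamma\nabla\Lambda$ as long as $M\lesssim\mu$. The second lemma shows that the flow preserves this condition, because the weights cannot move without increasing $\mu$ in proportion.

\begin{lemma}\label{lem:length}
	If $c_0$ is small enough, then $0<\tau_{m_0}<\infty$. On $[0,\tau_{m_0}]$ we have $\Lambda>0$, $\|W-W(0)\|\leq\delta$, and
	\begin{equation*}
		M\asymp\mu,\qquad \|\dot W\|\lesssim\dot\mu\asymp\Gamma\mu^{r-1}.
	\end{equation*}
\end{lemma}
\begin{proof}
	Write the lower bound in \eqref{eq:static} as $\|\nabla\Lambda\|\geq c_1\mu^{r-1}$, and define the constant
	\begin{equation*}
		K\doteq\max\left(3r/c_1,\;C_0c_\lambda^{-1/r}\right).
	\end{equation*}
	Then $M(0)\leq K\mu(0)$ by Assumption~\ref{ass:init}. At $t=0$, \eqref{eq:static} gives $\max(M,\zeta)\lesssim\varepsilon\sqrt{\tr\Sigma}\leq c_0^2m_0$, so $\tau_{m_0}>0$ for small $c_0$. Let $T\in(0,\tau_{m_0}]$ be maximal such that
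	\begin{equation}\label{eq:bootstrap}
		\Lambda>0,\qquad M<2K\mu,\qquad \|W-W(0)\|<\delta\qquad\text{on }[0,T).
	\end{equation}
	On this interval, Lemma~\ref{lem:static} gives $\|\dot W-\Gamma\nabla\Lambda\|\lesssim\eta\Gamma\mu^{r-1}\lesssim c_0\Gamma\|\nabla\Lambda\|$. For small $c_0$ the left side is thus at most $\frac12\Gamma\|\nabla\Lambda\|$. Since $\dot\Lambda=\langle\nabla\Lambda,\dot W\rangle$, we obtain
	\begin{equation}\label{eq:ascent}
		\|\dot W\|\leq\tfrac32\Gamma\|\nabla\Lambda\|,\qquad \tfrac12\Gamma\|\nabla\Lambda\|^2\leq\dot\Lambda\leq\tfrac32\Gamma\|\nabla\Lambda\|^2,
	\end{equation}
	and therefore
	\begin{equation}\label{eq:speed}
		\dot\mu=\frac{\dot\Lambda}{r\mu^{r-1}}\geq\frac{\|\nabla\Lambda\|\,\|\dot W\|}{3r\mu^{r-1}}\geq\frac{\|\dot W\|}{K}.
	\end{equation}
	Integration gives $\|W-W(0)\|\leq K(\mu-\mu(0))$. It follows that on $[0,T)$,
	\begin{equation*}
		\mu\geq\mu(0),\qquad M\leq M(0)+\|W-W(0)\|\leq K\mu,\qquad \|W-W(0)\|\leq K\mu\leq\delta/2 .
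	\end{equation*}
	The last step holds for small $c_0$ because $\mu\lesssim M\leq m_0\leq c_0^{1/(q-1)}$. If $T<\tau_{m_0}$, continuity would extend \eqref{eq:bootstrap} beyond $T$. Hence $T=\tau_{m_0}$.

	With $M\leq K\mu$ established, \eqref{eq:static} gives $M\asymp\mu$ and $\|\nabla\Lambda\|\asymp\mu^{r-1}$. Then \eqref{eq:ascent} gives $\dot\mu\asymp\Gamma\mu^{r-1}$. Since $\mu\lesssim m_0$ while $\dot\mu\gtrsim\Gamma\mu(0)^{r-1}>0$, the time $\tau_{m_0}$ is finite. All the estimates extend to it by continuity.
\end{proof}

Each assertion of the theorem can now be read off from Lemma~\ref{lem:length}.

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
	We work on $[0,\tau_{m_0}]$. Since $\mu^r=\alpha^{L-1}|A_L|=\alpha^{L-1}\rho_1\cdots\rho_L$,
	\begin{equation*}
		\prod_{\ell\leq r}\frac{\rho_\ell}{\mu}\;\prod_{\ell>r}\rho_\ell=\alpha^{1-L}.
	\end{equation*}
	Each of these $L$ factors is $\lesssim1$, because $\rho_\ell\leq M\lesssim\mu$ for $\ell\leq r$ and $\rho_\ell\leq C_0+1$ for $\ell>r$. Their product is a constant, so each is also $\gtrsim1$. This proves \eqref{eq:gains} and shows that $X\asymp\rho_1\asymp\mu$.

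	Next, $\rho_1=\|W_1\hat a\|$ satisfies $|\dot\rho_1|\leq\|\dot W\|\lesssim\dot\mu$. Hence
	\begin{equation*}
		\left|\frac{d}{dt}Y^r\right|=2r\rho_1^{2r-1}|\dot\rho_1|\lesssim2r\mu^{2r-1}\dot\mu=\frac{d}{dt}\Lambda^2,
	\end{equation*}
	which integrates to \eqref{eq:growth}.

	At time $\tau_{m_0}$ we have $m_0=\max(M,\zeta)\lesssim X\sqrt{\tr\Sigma}$, by \eqref{eq:static} and $M\asymp X$. Thus $X(\tau_{m_0})\gtrsim\vartheta/c_0$, whereas $X(0)\leq C_0\varepsilon\leq C_0c_0\vartheta$. For small $c_0$ this gives $X(0)<\vartheta<X(\tau_{m_0})$, so $\tau<\tau_{m_0}$ and $X(\tau)=\vartheta$. Separating variables in $\dot\mu\asymp\Gamma\mu^{r-1}$ yields
	\begin{equation*}
		\Gamma\tau\asymp\int_{\mu(0)}^{\mu(\tau)}\frac{ds}{s^{r-1}},\qquad \mu(0)\asymp\varepsilon,\qquad \mu(\tau)\asymp\vartheta .
	\end{equation*}
	Because $\vartheta/\varepsilon\geq1/c_0$, a last decrease of $c_0$ ensures $\mu(\tau)\geq2\mu(0)$ and $\log(\mu(\tau)/\mu(0))\asymp\log(\vartheta/\varepsilon)$. Evaluating the integral gives \eqref{eq:time}.
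\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

\subsection{Summary of the Simplification}

Like the proof of \citet{RD2026}, ours compares $-\nabla\mathcal L$ with the gradient of the linear overlap and closes a continuity argument. The difference lies in what that argument must carry. The original maintains two-sided bounds on every small gain and on the overlap, bounds on two amplification ratios, and a bound on the motion of the later layers. Closing it takes coupled differential inequalities for $\lambda$ and $Y$, two integral estimates, a rank-one decomposition of the first layer, control of the matrix imbalances, and a recursion for the gains with a separate argument for early times. The upper and lower bounds on $\tau$ then come from different differential inequalities.

Here the single estimate \eqref{eq:speed} closes the argument. No gain has to be tracked along the flow, since the gains are bounded below afterward by the fact that their product is $\alpha^{1-L}\Lambda$. The linearization is also easier, because its error need only be compared with the full gradient $\nabla\Lambda$ and not with each layer's gradient separately. Some hypotheses drop out as a result: we need no lower bound on the singular values of the later layers, and only a second moment of the target.

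\subsection{Scope and Limitations}

We have reproved the main theorem of \citet{RD2026} and its two corollaries. Their imbalance identities, their asymptotic equality of the small gains, and their results on multimode alignment are separate statements that we do not address. Like the original, our argument needs $\Gamma>0$ and a positive initial overlap, and it ends when the flow leaves the small-signal region.

\subsection{Open Questions}

The flow equation enters our proof only through the bound $\|\dot W-\Gamma\nabla\Lambda\|\leq\frac12\Gamma\|\nabla\Lambda\|$. It would be useful to know for which step sizes and batch sizes an averaged form of this bound yields the same law for stochastic gradient descent. A second question concerns vector outputs. There the layer gradients of the overlap need not have rank one, and one may ask what should replace $\mu$ in describing the escapes after the first.

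\end{document}
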